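# A SHORT CONVERGENCE PROOF FOR AN ACCELERATED PRECONDITIONED PRIMAL-DUAL GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long, Nie, Li and Peng proposed a primal-dual gradient algorithm for minimizing $f(x)+h(Ax)+g(x)$. They showed that its iterates, if bounded, have finite length and converge to a critical point of the Lagrangian, provided that a certain Lyapunov function has the Kurdyka-Łojasiewicz (KL) property. We give a short, self-contained proof of this theorem. As in the original analysis, $f$ and $g$ have Lipschitz gradients, $h^*$ is proper, $A$ is surjective, and the preconditioner is $\tau AA^\top$, where $\tau$ is the stepsize. We sum a one-step inequality for the Lagrangian and then use the KL inequality to control the tail of the series of squared steps. No Lyapunov function is constructed, and the KL property is needed only for the Lagrangian at one cluster point. The stepsize and the extrapolation parameter must satisfy one explicit inequality, which is weaker than the original restrictions.

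*Mathematics subject classification:* 90C26, 90C30, 65K05.

*Key words:* Nonconvex composite optimization, Primal-dual algorithm, Kurdyka-Łojasiewicz property, Finite length.

## 1. Introduction

Let $A:X\to Y$ be a linear map between Euclidean spaces. Given smooth functions $f,g:X\to\mathbb R$ and a function $h:Y\to\mathbb R\cup\{+\infty\}$, none of which need be convex, consider the problem

$$\min_{x\in X}\ f(x)+h(Ax)+g(x). \tag{1.1}$$

Such problems are common in sparse recovery and imaging. The following instance is one of the motivations in [12].

**Example 1.1.** The elastic net has $A=I$, a least-squares loss $f$, $g=\lambda_2\|\cdot\|^2/2$ and $h=\lambda_1\|\cdot\|_1$. The conjugate $h^*$ is the indicator function of a box, so a convergence proof should allow $h^*$ to take the value $+\infty$.

For convex data, (1.1) can be treated by the primal-dual methods of Chambolle and Pock [6] (for $g=0$), Condat [8] and Vũ [16]. For nonconvex data and $g=0$, Guo, Wang and Xiao [10] introduced a preconditioned method that uses $h$ only through $h^*$. Long, Nie, Li and Peng [12] added the term $g$ and a dual extrapolation step. Their main result [12, Theorem 3.2] is restated with its hypotheses as Corollary 3.1 below.

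The only proof of that result known to us is the original one, which extends the argument of [10]. It introduces a Lyapunov function of five vector variables with tuned coefficients. Four lemmas describe the critical points, the decrease and the subgradients of this function. A further theorem describes the cluster set, so that the uniformized KL property [5, Lemma 6] can be applied. Finally, a recursion among three consecutive step lengths is summed.

Several general tools are related to our approach. Cohen and Teboulle [7] proved convergence of perturbed descent sequences for semialgebraic functions; see [15] for a primal-dual application. Zhang [17] obtained a KL principle for descent relations with memory terms, using the uniformized KL inequality and an augmented supermartingale. Thus the idea of imposing the KL property on the original function, and not on a Lyapunov function, is already known. Deducing finite length from a bound on the tail of the squared speed is an idea of Feireisl and Simondon [9, Lemma 7.1], who worked in continuous time with power-type bounds. We use a discrete form of their idea with a general desingularizing function. The square root that we add to this function plays the role of the exponent $1/2$ in the KL calculus of Li and Pong [11], and we localize at one cluster point as in [2]. None of these results is invoked in the proof.

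This paper makes two contributions.

(a) We prove [12, Theorem 3.2] by means of two short lemmas and one telescoping sum. The proof needs no Lyapunov function, no analysis of the cluster set, no uniformized KL property and no recursion among step lengths. Its only external ingredients are three textbook facts, listed in Remark 2.1.

(b) The same proof works under weaker hypotheses. We keep the smoothness of $f$ and $g$, the properness of $h^*$, the surjectivity of $A$, the preconditioner $\tau AA^\top$ and the boundedness of the iterates. However, the KL property is required only of the Lagrangian at one cluster point, the parameter restrictions are relaxed to (3.3), and the Lagrangian need not be bounded below in $x$. For power-type desingularizing functions, the usual rates follow in a few lines.

Section 2 fixes the terminology. Section 3 recalls the algorithm and contains the proofs. Section 4 shows that the preconditioner in the theorem cannot be arbitrary.

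## 2. Preliminaries

We identify $X$ and $Y$ with their duals and give product spaces the Euclidean norm. The conjugate of $h$ is $h^*(y):=\sup_t\{\langle y,t\rangle-h(t)\}$, and $\partial h^*$ is its subdifferential in the sense of convex analysis. For a positive definite operator $M$, we write

$$\operatorname{Prox}^M_{h^*}(z):=\arg\min_{y\in Y}\Big\{h^*(y)+\tfrac12\langle M(y-z),y-z\rangle\Big\}.$$

Put $F:=f+g$. The Lagrangian of (1.1) and its subdifferential are

$$L(x,y):=F(x)+\langle y,Ax\rangle-h^*(y),\qquad \partial L(x,y):=\{\nabla F(x)+A^\top y\}\times\big(Ax-\partial h^*(y)\big). \tag{2.1}$$

This is the meaning of $\partial L$ in [10] and [12]; see (3.3) and the paragraph before Lemma 3.4 in [12]. If a smooth function is added to $L$, possibly involving further variables, its gradient is added to $\partial L$. A point is *critical* if $0\in\partial L(x,y)$. The value $L=-\infty$ is allowed.

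**Definition 2.1.** Let $\Phi$ be $L$, or $L$ plus a smooth function, and let $\partial\Phi(\bar\zeta)\ne\emptyset$. Then $\Phi$ has the *KL property* at $\bar\zeta$ if there are $\eta\in(0,+\infty]$, a neighborhood $U$ of $\bar\zeta$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and

$$\varphi'\big(\Phi(\zeta)-\Phi(\bar\zeta)\big)\operatorname{dist}\big(0,\partial\Phi(\zeta)\big)\ge1\quad\text{whenever }\zeta\in U\text{ and }0<\Phi(\zeta)-\Phi(\bar\zeta)<\eta .$$

We call $\Phi$ a *KL function* if this holds at every point where $\partial\Phi$ is nonempty.

**Assumption 2.1.** The gradients $\nabla f$ and $\nabla g$ are Lipschitz continuous on $X$ with constants $L_f$ and $L_g$.

**Remark 2.1.** We use the following standard facts.

(i) If $\nabla\phi$ is $K$-Lipschitz, then $\phi(x')\le\phi(x)+\langle\nabla\phi(x),x'-x\rangle+\frac K2\|x'-x\|^2$; see [3, Lemma 5.7].

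(ii) The function $h^*$ is convex and lower semicontinuous, and it is proper if the convex hull of $h$ is proper [14, Theorem 11.1]. In particular, $L$ is upper semicontinuous.

(iii) If $h^*$ is proper, then the graph of $\partial h^*$ is closed [13, Theorem 24.4].

We also note that the definition of a subgradient gives

$$L(x,y')\le L(x,y)+\langle Ax-s,\,y'-y\rangle\qquad\text{for all }s\in\partial h^*(y),\ x\in X,\ y'\in Y. \tag{2.2}$$

## 3. Convergence of the Primal-dual Gradient Algorithm

The method under study is the following.

> **Algorithm 3.1** ([12]). Fix $\tau>0$, $\theta\ge0$, a positive definite operator $M$, and starting points $x_1\in X$ and $y_1=y_0\in Y$. For $n=1,2,\dots$, compute
>
> $$x_{n+1}=x_n-\tau\big(\nabla F(x_n)+A^\top y_n\big), \tag{3.1}$$
>
> $$z_n=y_n+\theta(y_n-y_{n-1}),$$
>
> $$y_{n+1}=\operatorname{Prox}^M_{h^*}\Big(z_n+M^{-1}A\big(2x_{n+1}-x_n+\tau\nabla g(x_n)-\tau\nabla g(x_{n+1})\big)\Big). \tag{3.2}$$

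**Assumption 3.1.** (i) $A$ is surjective and $M=\tau AA^\top$.

(ii) $h^*$ is proper.

(iii) With $\ell:=\tau(L_f+L_g)$,

$$\delta:=1-\frac\ell2-(2+\ell)\big(\tau L_f+(2+\ell)\theta\big)>0. \tag{3.3}$$

**Remark 3.1.** The choice $M=\tau AA^\top$ is made in [12, Lemma 3.2], on which the convergence theorem there rests. The parameter restrictions of [12] imply (3.3), as we check in Corollary 3.1. For $g=0$ and $\theta=0$, condition (3.3) contains the range $\tau<1/(3L_f)$ proposed in [10].

Write $\zeta_n:=(x_n,y_n)$ and $L_n:=L(\zeta_n)$; the latter is finite for $n\ge2$. For $n\ge1$, set

$$\xi_n:=x_{n+1}-x_n,\qquad p_n:=\|\xi_n\|,\qquad \omega_n:=\tau A^\top(y_{n+1}-y_n),$$

and for $n\ge3$, set

$$r_n:=\big(p_{n-2}^2+p_{n-1}^2+p_n^2+p_{n+1}^2\big)^{1/2}.$$

The first lemma contains all the computations with the algorithm. Its one-step relations (3.7) and (3.8) are those of [10, (2.7) and Lemma 2.3] and [12, (3.6) and Lemma 3.2], and we derive them in full. We depart from those papers by summing first and estimating afterwards.

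**Lemma 3.1.** *Let Assumptions 2.1 and 3.1 hold. There are $s_n\in\partial h^*(y_n)$ and a constant $C>0$ such that, for all $n\ge3$,*

$$\max\big\{\|\zeta_{n+1}-\zeta_n\|,\ \|Ax_n-s_n\|,\ \operatorname{dist}(0,\partial L(\zeta_n))\big\}\le Cr_n. \tag{3.4}$$

*Moreover, for all $m>n\ge3$,*

$$\delta\sum_{j=n-2}^{m}p_j^2\le\tau(L_n-L_m)+p_{n-2}^2+p_{n-1}^2+p_m^2. \tag{3.5}$$

*Proof.* Subtracting two consecutive instances of (3.1) gives

$$\omega_n=\xi_n-\xi_{n+1}-\tau\big(\nabla F(x_{n+1})-\nabla F(x_n)\big),\qquad n\ge1. \tag{3.6}$$

Let $n\ge3$. Since $M(y_n-z_{n-1})=A(\omega_{n-1}-\theta\omega_{n-2})$, the optimality condition for $y_n$ in (3.2) says that $\partial h^*(y_n)$ contains

$$s_n:=A\Big(x_n+\xi_{n-1}-\tau\big(\nabla g(x_n)-\nabla g(x_{n-1})\big)-\omega_{n-1}+\theta\omega_{n-2}\Big).$$

Substituting (3.6) for $\omega_{n-1}$, we find

$$s_n=A(x_{n+1}+\varepsilon_n),\qquad\text{where }\ \varepsilon_n:=\tau\big(\nabla f(x_n)-\nabla f(x_{n-1})\big)+\theta\omega_{n-2}.$$

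By (3.6) and Assumption 2.1,

$$\|\omega_j\|\le(1+\ell)p_j+p_{j+1}\quad(j\ge1),\qquad \|\varepsilon_j\|\le\tau L_fp_{j-1}+\theta\|\omega_{j-2}\|\quad(j\ge3). \tag{3.7}$$

Hence $\|\xi_n\|$, $\|\omega_n\|$ and $\|\varepsilon_n\|$ are at most fixed multiples of $r_n$. So is $\|y_{n+1}-y_n\|$, because $A^\top$ is injective. As $Ax_n-s_n=-A(\xi_n+\varepsilon_n)$ and $(-\xi_n/\tau,\,Ax_n-s_n)\in\partial L(\zeta_n)$, we obtain (3.4).

Next, Remark 2.1(i) with (3.1), and (2.2) with $s=s_n$, give respectively

$$\tau L(x_{n+1},y_n)\le\tau L_n-\Big(1-\frac\ell2\Big)p_n^2,\qquad \tau L_{n+1}\le\tau L(x_{n+1},y_n)-\langle\varepsilon_n,\omega_n\rangle .$$

Therefore

$$\Big(1-\frac\ell2\Big)p_n^2\le\tau(L_n-L_{n+1})+\|\varepsilon_n\|\,\|\omega_n\|. \tag{3.8}$$

Fix $m>n$ and put $P^2:=\sum_{j=n-2}^mp_j^2$, with $P\ge0$. By (3.7) and Minkowski's inequality,

$$\Big(\sum_{j=n-2}^{m-1}\|\omega_j\|^2\Big)^{1/2}\le(2+\ell)P,\qquad \Big(\sum_{j=n}^{m-1}\|\varepsilon_j\|^2\Big)^{1/2}\le\big(\tau L_f+(2+\ell)\theta\big)P.$$

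Sum (3.8) over the indices $n,\dots,m-1$ and apply the Cauchy-Schwarz inequality:

$$\Big(1-\frac\ell2\Big)\big(P^2-p_{n-2}^2-p_{n-1}^2-p_m^2\big)\le\tau(L_n-L_m)+(2+\ell)\big(\tau L_f+(2+\ell)\theta\big)P^2 .$$

Since $1-\ell/2\le1$, this yields (3.5). □

We now let $m$ tend to infinity.

**Lemma 3.2.** *Let Assumptions 2.1 and 3.1 hold, let $\{\zeta_n\}$ be bounded, and let $\bar\zeta=(\bar x,\bar y)$ be a cluster point. Then $\bar\zeta$ is a critical point of $L$ and $\sum_nr_n^2<\infty$. With $\gamma:=\delta/(4+4\tau)$,*

$$T_n:=\gamma\sum_{j=n}^\infty r_j^2\ \le\ \max\big\{L_n-L(\bar\zeta),\ r_n^2\big\}\qquad\text{for all }n\ge3. \tag{3.9}$$

*Proof.* By (2.2) and (3.4),

$$L_m\ge L(x_m,y)-Cr_m\|y-y_m\|\qquad\text{for all }y\in Y,\ m\ge3. \tag{3.10}$$

The sequences $\{\zeta_m\}$ and $\{r_m\}$ are bounded, so the choice $y=y_3$ shows that $\{L_m\}$ is bounded below. Then (3.5) gives $\sum_jp_j^2<\infty$, and hence $\sum_jr_j^2<\infty$.

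Let $m\to\infty$ along a subsequence on which $\zeta_m\to\bar\zeta$. Since $\xi_m\to0$, (3.1) gives $\nabla F(\bar x)+A^\top\bar y=0$. By (3.4), $s_m\to A\bar x$, so $A\bar x\in\partial h^*(\bar y)$ by Remark 2.1(iii). Thus $\bar\zeta$ is critical, and in particular $L(\bar\zeta)$ is finite.

The choice $y=\bar y$ in (3.10) gives $\liminf L_m\ge L(\bar\zeta)$ along this subsequence. Each $p_i^2$ occurs in at most four of the $r_j^2$, so passing to the limit in (3.5) yields

$$\frac\delta4\sum_{j=n}^\infty r_j^2\le\delta\sum_{j=n-2}^\infty p_j^2\le\tau\big(L_n-L(\bar\zeta)\big)+r_n^2 .$$

The right-hand side is at most $1+\tau$ times the maximum in (3.9). □

The values $L_n$ need not decrease, but the tails $T_n$ do, with $T_n-T_{n+1}=\gamma r_n^2$ exactly. This is all that the KL argument requires.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let the sequence $\{(x_n,y_n)\}$ of Algorithm 3.1 be bounded. Suppose that $L$ has the KL property at some cluster point $\bar\zeta$ of the sequence. Then $(x_n,y_n)$ converges to $\bar\zeta$, which is a critical point of $L$, and*

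$$\sum_{n=1}^\infty\|x_{n+1}-x_n\|<\infty,\qquad\sum_{n=1}^\infty\|y_{n+1}-y_n\|<\infty .$$

*Proof.* Take $\eta$, $U$ and $\varphi$ from Definition 2.1. Since $L$ is upper semicontinuous, we may assume that $U$ is an open ball, of radius $\rho$ about $\bar\zeta$, on which $L<L(\bar\zeta)+\eta$. Define the increasing concave function

$$\psi(t):=2\sqrt t+C\varphi(t),\qquad 0\le t<\eta .$$

We claim that

$$r_n\,\psi'(T_n)\ge1\qquad\text{whenever }\zeta_n\in U\text{ and }0<T_n<\eta. \tag{3.11}$$

By (3.9), there are two cases. If $T_n\le r_n^2$, then $r_n\psi'(T_n)\ge r_n/\sqrt{T_n}\ge1$. Otherwise $0<T_n\le L_n-L(\bar\zeta)<\eta$. Since $\varphi'$ is nonincreasing, (3.4) and the KL inequality then give

$$r_n\psi'(T_n)\ge Cr_n\,\varphi'(T_n)\ge\operatorname{dist}\big(0,\partial L(\zeta_n)\big)\,\varphi'\big(L_n-L(\bar\zeta)\big)\ge1 .$$

This proves the claim.

Since $T_n\downarrow0$, the numbers $\Psi_n:=(C/\gamma)\psi(T_n)$ are defined for large $n$ and decrease to $0$. For such $n$, if $\zeta_n\in U$, then

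$$\|\zeta_{n+1}-\zeta_n\|\le Cr_n\le\Psi_n-\Psi_{n+1}. \tag{3.12}$$

The first inequality is (3.4). The second is trivial if $T_n=0$. If $T_n>0$, it follows from concavity and (3.11):

$$\psi(T_n)-\psi(T_{n+1})\ge\psi'(T_n)\,\gamma r_n^2\ge\gamma r_n .$$

Because $\bar\zeta$ is a cluster point, we can choose a large $N$ with $\|\zeta_N-\bar\zeta\|+\Psi_N<\rho$. By (3.12) and induction, $\|\zeta_n-\bar\zeta\|+\Psi_n<\rho$ for every $n\ge N$. Thus $\zeta_n$ stays in $U$, and (3.12) telescopes to

$$\sum_{j=n}^\infty\|\zeta_{j+1}-\zeta_j\|\le\Psi_n,\qquad n\ge N. \tag{3.13}$$

The sequence therefore has finite length and converges. Its limit is $\bar\zeta$, which is critical by Lemma 3.2. □

The theorem of Long, Nie, Li and Peng is a special case.

**Corollary 3.1** ([12, Theorem 3.2]). *Let Assumption 2.1 hold, let $A$ be surjective, let the convex hull of $h$ be proper, and let $M=\tau AA^\top$. Suppose that $\tau,\theta>0$ satisfy*

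$$e:=\frac2{25\tau}-\frac{2(L_f+L_g)}5-\frac\theta\tau-\tau\theta\Big(L_f+L_g+\frac1\tau\Big)^2\ge0,$$

*and that, for some real constants $a,b,c$,*

$$\mathcal L(x,y,u,v,w):=L(x,y)-a\|x-u\|^2+b\|x-v\|^2+c\|x-w\|^2$$

*is a KL function. If $\{(x_n,y_n)\}$ is bounded, then it converges to a critical point of $L$, and both series in Theorem 3.1 converge.*

*Proof.* The function $h^*$ is proper by Remark 2.1(ii). We have $0\le\tau e\le\frac2{25}-\frac{2\ell}5-2\theta$, that is, $\ell+5\theta\le\frac15$. Hence $2+\ell\le\frac{11}5$ and $\tau L_f+(2+\ell)\theta\le\frac15$, so $\delta\ge\frac9{10}-\frac{11}{25}>0$.

On the set $u=v=w=x$ we have $\mathcal L=L$ and $\partial\mathcal L=\partial L\times\{(0,0,0)\}$. Restricting the KL inequality for $\mathcal L$ to this set shows that $L$ is a KL function, with the same functions $\varphi$. A cluster point exists and is critical by Lemma 3.2, so Theorem 3.1 applies. □

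**Remark 3.2.** The inequality $e\ge0$ is one of the standing assumptions made after (3.9) in [12]. That paper also fixes particular values of $a,b,c$, imposes further sign conditions on its constants, and assumes $\inf_xL(x,y)>-\infty$ for all $y$. These additional hypotheses are not needed here.

The same estimates give convergence rates of the type introduced in [1].

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $\varphi(t)=\sigma t^{1-\alpha}$ with $\sigma>0$ and $\alpha\in[0,1)$.*

*(i) If $\alpha\le1/2$, then $\|\zeta_n-\bar\zeta\|=O(q^n)$ for some $q\in(0,1)$.*

*(ii) If $\alpha>1/2$, then $\|\zeta_n-\bar\zeta\|=O\big(n^{-(1-\alpha)/(2\alpha-1)}\big)$.*

*Proof.* If some $T_n$ vanishes, the sequence is eventually constant by (3.4). Assume otherwise, and put $\beta:=\max\{\alpha,1/2\}$ and $K:=2+C\sigma$. For small $t>0$ we have $\psi(t)\le Kt^{1-\beta}$ and $\psi'(t)\le Kt^{-\beta}$. So (3.13) and (3.11) give, for large $n$,

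$$\|\zeta_n-\bar\zeta\|=O\big(T_n^{1-\beta}\big),\qquad T_n-T_{n+1}\ge\kappa T_n^{2\beta},\qquad\text{where }\kappa:=\gamma/K^2\in(0,1).$$

If $\beta=1/2$, then $T_{n+1}\le(1-\kappa)T_n$, which proves (i). If $\beta>1/2$, the convexity of $t\mapsto t^{1-2\beta}$ gives

$$T_{n+1}^{1-2\beta}-T_n^{1-2\beta}\ge(2\beta-1)\,T_n^{-2\beta}(T_n-T_{n+1})\ge(2\beta-1)\kappa .$$

Hence $T_n=O(n^{-1/(2\beta-1)})$, which proves (ii). □

Since $L$ inherits $\varphi$ from $\mathcal L$, this recovers the rates in [12, Theorem 3.3(ii) and (iii)].

## 4. An Example

Algorithm 3.1 is defined for every positive definite $M$, and the statement of [12, Theorem 3.2] does not repeat the choice $M=\tau AA^\top$ used in its proof. The following example shows that this hypothesis cannot simply be omitted.

Take $X=Y=\mathbb R$, $A=1$, $\tau=1$, $\theta=1/100$, $f(x)=x^2/200$ and $g=0$. Let $h(t)=|t|$ on $[-2,2]$ and $h=+\infty$ elsewhere. Then

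$$h^*(y)=2\max\{|y|-1,0\},\qquad\partial h^*(\pm1)=\pm[0,2].$$

The parameter restrictions of [12] hold, and $L(\cdot,y)$ is bounded below for each $y$. The function $\mathcal L$ is locally Lipschitz and semialgebraic, and $\partial\mathcal L$ is its Clarke subdifferential. Every such function satisfies the KL inequality for that subdifferential [4].

Now choose $M=1/2$ in place of $\tau AA^\top=1$, and start from $y_0=y_1=1$ and $x_1=100/199$. We claim that

$$y_n=(-1)^{n+1},\qquad x_n=\tfrac{100}{199}\,y_n\qquad(n\ge1).$$

These values satisfy (3.1). They also satisfy the optimality condition for (3.2), because

$$2x_{n+1}-x_n-M(y_{n+1}-z_n)=\Big(\tfrac{300}{199}-1-\theta_n\Big)y_{n+1}\in\partial h^*(y_{n+1}),$$

where $\theta_1=0$ and $\theta_n=\theta$ for $n\ge2$. The iterates are therefore bounded but do not converge.

## References

[1] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.*, **116** (2009), 5–16.

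[2] H. Attouch, J. Bolte, and B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, *Math. Program.*, **137** (2013), 91–129.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[4] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.*, **18** (2007), 556–572.

[5] J. Bolte, S. Sabach, and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.*, **146** (2014), 459–494.

[6] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, **40** (2011), 120–145.

[7] E. Cohen and M. Teboulle, Alternating and parallel proximal gradient methods for nonsmooth, nonconvex minimax: A unified convergence analysis, *Math. Oper. Res.*, **50** (2025), 141–168.

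[8] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.*, **158** (2013), 460–479.

[9] E. Feireisl and F. Simondon, Convergence for semilinear degenerate parabolic equations in several space dimensions, *J. Dynam. Differential Equations*, **12** (2000), 647–673.

[10] J. Guo, X. Wang, and X. Xiao, Preconditioned primal-dual gradient methods for nonconvex composite and finite-sum optimization, *arXiv:2309.13416*, 2023.

[11] G. Li and T.K. Pong, Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods, *Found. Comput. Math.*, **18** (2018), 1199–1232.

[12] X.-J. Long, J.-L. Nie, G.-X. Li, and Z.-Y. Peng, An accelerated preconditioned primal-dual gradient algorithm for nonconvex composite optimization problems with applications, *J. Comput. Math.*, (2026), doi:10.4208/jcm.2512-m2024-0107.

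[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, 1998.

[15] G. Tapia-Riera, C. Castera, and N. Papadakis, On the Chambolle-Pock method for weakly convex-strongly concave problems, *arXiv:2612.33527*, 2026.

[16] B.C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.*, **38** (2013), 667–681.

[17] N. Zhang, An inexact Riemannian proximal momentum variance-reduced method: Complexity bounds and KL sequential convergence, *arXiv:2608.16355*, 2026.
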